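# Minimax-Optimal Online Learning with State Observation Costs at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In an action-contingent noiselessly observable MDP (ACNO-MDP), the agent sees the next state only if it pays a fee. Nam, Fleming and Brunskill (2021) proved that an $\epsilon$-optimal policy can be learned from $\tilde O(S^5A^2H^5R^3/\epsilon^3)$ episodes, for $S$ states, $A$ actions, horizon $H$ and reward bound $R$. We show that $\tilde O(SAH^2R^2/\epsilon^2)$ episodes suffice under the same assumptions. The learner needs no simulator, and the bound holds for every $\epsilon\in(0,HR]$ with no lower-order term. A lower bound shows that the number of episodes is optimal up to logarithms. It also shows that no learner with a comparable number of episodes can buy substantially fewer observations.

## 1 Introduction

Most of reinforcement learning (RL) theory treats knowledge of the current state as free. A laboratory test or a sensor reading has a price, however, and a good policy must decide when to pay it. Nam, Fleming and Brunskill [1] formalized this choice as the ACNO-MDP. They proved a Probably Approximately Correct (PAC) guarantee for an algorithm that buys every observation while it explores and then plans in the estimated model. This paper determines how many episodes the problem requires. Two obstacles stand in the way.

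**Blind action sequences.** Between purchases, a policy follows one of exponentially many action sequences. A union bound over these sequences costs a factor of $H$. Learning every transition distribution in full costs a factor of $S$.

**Shared dynamics.** One transition law governs all time steps, and the optimal rate requires pooling its samples. Estimated values then depend on the samples used to evaluate them. The usual remedy adds a term of order $S^2A$, which dominates when $S$ is large.

**Our contributions.**

- We give an online algorithm that learns an $\epsilon$-optimal policy from $\tilde O(SAH^2R^2/\epsilon^2)$ episodes at every accuracy (Theorem 1). This improves Theorem 1 of [1] by a factor of $S^4AH^3R/\epsilon$, up to logarithms.
- The algorithm calls no POMDP solver. It runs in polynomial time for each fixed relative accuracy $\epsilon/(HR)$.
- We prove a joint lower bound on episodes and purchased observations, which the algorithm matches up to logarithms (Theorem 2).

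## 2 Related work

An agent that buys every observation during training learns a POMDP with access to its latent states. Lee et al. [2] study that problem in general, and their guarantee has terms quadratic in $S$ and higher powers of $H$. Reward-free exploration, on which [1] builds, takes $\tilde O(S^2AH^2R^2/\epsilon^2)$ episodes in stationary MDPs [3], and its quadratic dependence on $S$ is unavoidable [4]. Ryabchenko and Mou [5] treat action-triggered observations in linear MDPs, given a feature map estimated from exploratory data. Their sample bound is cubic in the dimension, which is $SA$ here. Even under full observation, the bound of Zhang, Ji and Du [6] for stationary MDPs contains an $S^2A$ term.

Several of our ingredients come from earlier work. Treating a blind sequence as a single decision goes back at least to Hansen [7] and is also used in [5]. Zubek and Dietterich [8] relax a POMDP by revealing the state at every second step, and we use a hierarchy of such relaxations.

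Our subroutine Halve adapts the halving procedure of Chen, Lu and Zhang [9] for fully observed discounted MDPs with a simulator, which builds on variance-reduced value iteration [10, 11]. The dyadic estimates, the slow update and the variance bound for differences of iterates are taken from [9]. We prove the version we need.

Doubling samples and the union bound over their possible orders are due to Zhang, Chen, Lee and Du [12], who treat nonstationary MDPs. Consulting held-out data only through pass/fail answers follows the reusable holdout [13]. Our lower bound adds a hidden bit to a bandit construction of the kind used in [14].

The main new step is to withdraw free observations in stages. The description length of a blind sequence then grows at the same rate as the remaining variance shrinks.

## 3 Problem setting

**ACNO-MDPs.** There are $S$ states and $A$ control actions, and we call a pair $z=(s,a)$ a *row*. At time $h=0,\dots,H-1$ the agent picks an action $a_h$ and a bit $o_h$. The environment draws an outcome $(\rho_h,s_{h+1})$ from an unknown law that depends only on $z_h=(s_h,a_h)$. The reward $\rho_h\in[0,R]$ has mean $r(z_h)$, and $s_{h+1}$ has law $P_{z_h}$. If $o_h=1$, the agent pays a known fee $f(z_h)\in[0,R]$ and sees the outcome. Otherwise it sees nothing.

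In [1], rewards with and without the fee lie in $[0,R_{\max}]$, so these bounds hold with $R=R_{\max}$. As there, a *policy* acts on past actions and state observations. For a discount $\gamma\in[0,1]$, its value is
$$V^\pi=\mathbb E\sum_{h<H}\gamma^h\big(r(z_h)-o_hf(z_h)\big),\qquad V^*=\max_\pi V^\pi .$$
We take the initial state $s_0$ to be fixed. A hidden initial state with known law $b_0$ is covered by adding one state whose outcome laws and fees are the $b_0$-averages.

**Losses.** In the algorithm and proofs, rewards and fees are divided by $R$. We minimize
$$\mathcal L(\pi)=1+\frac1H\,\mathbb E\sum_{h<H}\gamma^h\big(1-r(z_h)+o_hf(z_h)\big)\in[1,3],$$
and write $\mathcal L^*$ for the minimum. A policy is $\epsilon$-optimal exactly when $\mathcal L(\pi)-\mathcal L^*\le\epsilon/(HR)$.

## 4 Algorithms

Let $L$ be the least power of two with $L\ge36HR/\epsilon$, and let $T$ be the least power of two with $T\ge 2H$. Set
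$$\tau=\log_2T,\quad J=(1+\log_2L)\lceil\log_2(3HL)\rceil,\quad \Gamma=4J(1+\tau),\quad \Lambda=40\Gamma^3 .$$
Then $\Lambda\ge2560\,\Gamma\max(\tau,J)^2$. For a large absolute constant $C$, let $N$ be the least positive integer with
$$N\ge C\,SAL^2\iota^{12},\qquad \iota=\log_2(SAHN/\delta).$$
Put $\kappa_0=100\iota$.

### 4.1 Withdrawing free observations

For each *level* $\ell\in\{1,2,4,\dots,L\}$ we define a fully observed MDP. It describes an agent who sees the state for free at the *checkpoints*, which are the multiples of $\ell$ and the time $H$.

- A *plan* at time $h<H$ is a nonempty word $w$ of actions such that $h+|w|$ is at most the first checkpoint after $h$.
- A *node* is a triple $v=(h,s,w)$. Either $w$ is empty, or $h$ is not a checkpoint and $w$ is a plan at time $h$. Nodes with $h=H$ are terminal. The initial node is $v_0=(0,s_0,\emptyset)$.
- A *move* at $v$ is a pair $e=(v,w')$. Here $w'$ is any plan if $w$ is empty, and $w'=w$ otherwise. The row $z$ of the move consists of $s$ and the first letter of $w'$. If the next state is $s'$, the next node is $e[s']=(h+1,s',w'')$, where $w''$ is $w'$ without its first letter.

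The loss of a move is
$$k_\ell(e)=\frac{\gamma^h}{H}\Big(1-r(z)+f(z)\,\mathbf 1\{|w'|=1,\ h+1\text{ is not a checkpoint}\}\Big)+\mathbf 1\{h=H-1\}.$$
A *strategy* chooses a move at each node. All tables on nodes vanish at terminal nodes. For a table $W$ and a substochastic kernel $K$, write $KW(e)=\sum_{s'}K_z(s')W(e[s'])$. Missing mass means that the trajectory is *killed* after the move and incurs nothing further.

Level $2\ell$ *projects* onto level $\ell$ as follows. Cut each plan at the first level-$\ell$ checkpoint after $h$, and empty the word of a node whose time is a level-$\ell$ checkpoint. Through this map, tables of a lower level are also tables of every higher level. The *lift* of a level-$\ell$ table $c$ on moves is
$$c^\uparrow=c+k_{2\ell}-k_\ell .$$
The added term is the known fee at the checkpoints just withdrawn (Lemma 1).

### 4.2 Samples, estimates and checks

For a power of two $n$, the *sample of size $n$* of a row consists of its outcomes number $n,\dots,2n-1$. We give them the *positions* $1/n,2/n,\dots,1$. Let $n(z)$ be the size of the largest complete sample, or $0$ if there is none. Each row also has a multiplier $\kappa(z)$, initially $\kappa_0$. The list $\omega=(n(z),\kappa(z))_z$ is the *configuration*.

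For an interval $I$, let $\hat P_z^I$ be the empirical next-state law of the entries of the current sample with positions in $I$. If there are no such entries, use any fixed law. Define
$$\bar P_z=\hat P_z^{(1/2,1]},\qquad p(z)=\min\{1,\Lambda L\kappa(z)/n(z)\},\qquad Q_z=(1-p(z))\bar P_z,$$
with $p(z)=1$ when $n(z)=0$. Killing saves loss, so $Q$ favors rows with little data.

**Rewards.** Let $\underline k_\ell$ be $k_\ell$ with $1-r(z)$ replaced by $\big(1-\hat r(z)-\sqrt{\kappa_0/n(z)}\big)_+$. Here $\hat r(z)$ is the mean reward at positions in $(0,1/4]$. If $n(z)<4$, the replacement is $0$.

**Transitions.** For a function $\phi$ from states to $[0,d]$, let $\sigma_\mu$ be its standard deviation under a law $\mu$. We write $\mu\approx_\beta\nu$ *on $\phi$* if
$$|\mu\phi-\nu\phi|\le\sqrt\beta\min(\sigma_\mu,\sigma_\nu)+\beta d\qquad\text{and}\qquad|\sigma_\mu-\sigma_\nu|\le\sqrt\beta\,d .$$
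This relation weakens as $\beta$ grows, and it always holds when $\beta\ge1$.

A call $\mathrm{Est}(D,d,y)$ at level $\ell$ receives a table $D$ with values in $[0,d]$. It takes the leftmost unused subinterval $I=(x,x+y]$ of $(1/4,1/2]$. For each move $e$ with row $z$, it sets
$$\phi(s')=D(e[s']),\qquad\mu=\hat P^I_z,\qquad\beta=\frac{\ell\kappa(z)}{y\,n(z)},$$
and returns
$$(1-p(z))\big(\mu\phi-\sqrt\beta\,\sigma_\mu-\beta d\big)_+ .$$
The associated *check* passes if $\mu\approx_\beta\bar P_z$ on $\phi$. If $n(z)=0$, the call returns $0$ and there is no check.

### 4.3 The learner

**Algorithm 1: Halve$(c,u)$**

1. Set $\eta=2u/T$, $W_0=0$ and $G_0=0$.
2. For $t=0,\dots,T-1$:
   - If $t\ge1$, let $b$ be the largest power of two dividing $t$. Set $G_t=G_{t-b}+\mathrm{Est}\big(W_t-W_{t-b},\,b\eta,\,b/(T\Gamma)\big)$.
   - For nonterminal $v$, let $W_{t+1}(v)$ be the point of $[W_t(v),W_t(v)+\eta]$ nearest to $\min_{e\text{ at }v}\{c(e)+G_t(e)\}$.
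3. Set $W=W_T$ and $G=\mathrm{Est}(W,2u,1/\Gamma)$.
4. Return $c'(e)=(c(e)+G(e)-W(v))_+$, for each move $e$ at each node $v$.

**Algorithm 2: Plan**

1. Set $c=\underline k_1$, and mark all of $(1/4,1/2]$ as unused.
2. For $\ell=1,2,4,\dots,L$:
   - If $\ell>1$, replace $c$ by its lift.
   - For $j=0,\dots,\lceil\log_2(3HL)\rceil-1$, replace $c$ by Halve$(c,3\cdot2^{-j})$.
3. Return the level-$L$ strategy that minimizes $c$ at each node.

Plan calls Halve $J$ times. Each call uses total length at most $(1+\tau)/\Gamma$, so the intervals fit. Plan never reads the result of a check.

**Algorithm 3: Observe-and-Withdraw**

1. For episodes $i=1,\dots,N$:
   - Update the sizes $n(z)$ and run Plan. While some check fails, double $\kappa(z)$ for one failing row and run Plan again.
   - Play the resulting strategy $\pi_i$, buying and storing every outcome.
2. Regard each $\pi_i$ as the ACNO policy that buys an observation only when a plan ends before time $H$.
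3. Draw $\lceil\log_2(8/\delta)\rceil$ of these policies independently and uniformly. Estimate the loss of each from $\lceil CL^2\iota\rceil$ fully observed episodes, counting only the fees that the policy itself would pay. Return the one with the least estimate.

## 5 Analysis

**Theorem 1.** *For every ACNO-MDP, every $\epsilon\in(0,HR]$ and every $\delta\in(0,1/2]$, Observe-and-Withdraw uses*
$$O\!\left(\frac{SAH^2R^2}{\epsilon^2}\,\log^{12}\frac{SAHR}{\epsilon\delta/H}\right)$$
*episodes. With probability at least $1-\delta$, it returns a deterministic policy $\hat\pi$ with $V^{\hat\pi}\ge V^*-\epsilon$. It performs $A^{\min\{H,\,72HR/\epsilon\}}\cdot\mathrm{poly}(S,A,H,R/\epsilon,\log(1/\delta))$ arithmetic operations.*

**Theorem 2.** *Let $S,A,H\ge4$, $\gamma=1$ and $\epsilon\le HR/2400$. Suppose a learner returns an $\epsilon$-optimal policy with probability at least $0.9$ on every ACNO-MDP satisfying the assumptions of [1]. Then on some such instance, its number of episodes $N'$ and number of purchased observations $M$ satisfy*
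$$\mathbb E[M+2N']=\Omega(SAH^3R^2/\epsilon^2).$$
*This holds even if the learner sees all rewards for free. Since $M\le HN'$, it follows that $\mathbb E N'=\Omega(SAH^2R^2/\epsilon^2)$.*

Table 1: Episode counts for stationary dynamics.

| Result | Setting | Episodes |
|---|---|---|
| Observe-then-Plan [1] | ACNO-MDP | $\tilde O(S^5A^2H^5R^3/\epsilon^3)$ |
| Reward-free exploration [3] | MDP | $\tilde O(S^2AH^2R^2/\epsilon^2)$ |
| MVP [6] | MDP | $\tilde O(SAH^2R^2/\epsilon^2+S^2AHR/\epsilon)$ |
| **Theorem 1** | ACNO-MDP | $\tilde O(SAH^2R^2/\epsilon^2)$ |
| **Theorem 2** | ACNO-MDP | $\Omega(SAH^2R^2/\epsilon^2)$ |

*Proof sketch.* (Complete proofs are in Appendix A.) Entering level $\ell$ withdraws free observations whose fees total $O(1/\ell)$ in normalized loss. The corrections $W$ computed at that level therefore have total variance $O(1/\ell)$ along the returned policy, plus terms that can be absorbed. A plan at that level is described by $O(\ell\log A)$ bits. Bernstein's inequality involves the product of these two quantities, which does not grow with $\ell$.

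Within Plan, every table is evaluated on samples that were not used to compute it. Past episodes influence this computation only through the configurations, whose whole history has $\tilde O(SA)$ bits. The resulting deviations therefore sum to $\tilde O(SA)$ over all rows. The checks locate the rows where they would disrupt planning.

The excess loss of each policy is then $O(1/L)$ plus a constant times a killing probability. These probabilities sum to $\tilde O(SAL)$ over the episodes, so $\tilde O(SAL^2)$ episodes suffice.

## 6 Conclusion

In the setting of [1], learning when to pay for the state has the same minimax episode complexity as ordinary RL, up to logarithms. Buying every observation during training is also optimal in the worst case, in the sense of Theorem 2.

The result has limits. Our exploration uses the rewards, whereas that of [1] is reward-free. As in [1], the benchmark policies do not infer the state from rewards. The constants and logarithms are not tuned, and the running time is exponential in $\min\{H,HR/\epsilon\}$.

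## Appendix A. Proofs

We draw in advance an independent, infinite, i.i.d. sequence of outcomes for each row. Successive visits to the row read successive entries. Plan is then defined at every configuration, whether or not that configuration occurs. Each entry belongs to one sample and has one position.

**Definition 1 (deviation).** Let $X_z(\omega)$ be the least $x\ge0$ with the following property. In the run of Plan at $\omega$, for every call of Est and every move with row $z$,
$$\hat P_z^I\approx_\beta P_z\quad\text{and}\quad\bar P_z\approx_\beta P_z\quad\text{on }\phi,\qquad\text{where }\beta=\frac{\ell x}{|I|\,n(z)} .$$
Here $\ell$, $I$ and $\phi$ belong to that call and move. If $n(z)=0$, set $X_z(\omega)=0$. Define
$$x_z=\max\{\kappa(z),X_z(\omega)\},\qquad q(z)=\min\{1,\Lambda Lx_z/n(z)\}\ge p(z).$$

**Definition 2 (chain).** A *chain* is a sequence of configurations obtained from the initial one in at most $2SA\iota$ steps. Each step either doubles one $\kappa(z)$ or advances one $n(z)$ along $0,1,2,4,\dots$.

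**Definition 3 (comparison table).** Let $V(v)$ be the least expected total of $k_L$ from $v$ under $P$, and fix a strategy $\pi^\circ$ that attains it. Put
$$\psi(x)=x+(6x-x^2)/L,\qquad\Psi=\psi(V).$$
A move is *relevant* if it can occur, for some sequence of states, while executing a plan that $\pi^\circ$ selects at a node with empty word. Relevant moves give at most $SH^2$ distinct functions $s'\mapsto\Psi(e[s'])$.

### A.1 Proof of Theorem 1

Consider the following failure events.

- $B^R$: for some row and some sample size $4\le n\le NH$, we have $|\hat r(z)-r(z)|>\sqrt{\kappa_0/n}$.
- $B^\Psi$: for some relevant move and some sample size $1\le n\le NH$, the relation $\bar P_z\approx_{2\kappa_0/n}P_z$ fails on $s'\mapsto\Psi(e[s'])$, with $d=6$.
- $B^X$: the conclusion of Lemma 3 fails.

By Hoeffding's inequality and Lemma 2(b),
$$\Pr(B^R\cup B^\Psi)\le SA\iota\,\big(2e^{-\kappa_0/2}+4SH^2e^{-\kappa_0/20}\big)\le\delta/4 .$$
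Lemma 3 gives $\Pr(B^X)\le\delta/4$. We work outside these events.

A check can fail only if $\beta<1$, which forces $\kappa(z)<n(z)\le NH$. Each $\kappa(z)$ and each $n(z)$ therefore advances at most $\iota$ times. So the algorithm terminates, and all its configurations lie on one chain.

By Lemma 2(a), a failed check at $z$ implies $\kappa(z)<4X_z(\omega)$. Hence $x_z$ never exceeds $\bar x_z=\kappa_0+8\max_\omega X_z(\omega)$, where the maximum is over that chain. Lemma 3 gives $\sum_z\bar x_z=O(SA\iota^2)$.

Let $U_i=\min\{1,\sum_hq(z_h)\}$, computed along episode $i$ with that episode's $q$. At most $SA\iota$ episodes complete a new sample. In the other episodes, row $z$ is visited at most $2n$ times in total while $n(z)=n$. Since $\Lambda=O(\iota^9)$,
$$\sum_{i\le N}U_i\le SA\iota+2\iota\Lambda L\sum_z\bar x_z=O(SAL\iota^{12}).$$

The strategy $\pi_i$ and its function $q$ are determined by the earlier episodes and by $P$. Lemma 6 gives
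$$\mathcal L(\pi_i)-\mathcal L^*\le16/L+6\,\mathbb E[U_i\mid\text{earlier episodes}].$$
By Azuma's inequality, except with probability $\delta/4$, these conditional expectations sum to at most $\sum_iU_i+\sqrt{2N\ln(4/\delta)}$. For $C$ large enough, the average excess loss of $\pi_1,\dots,\pi_N$ is thus at most $17/L$.

At least half of these policies have excess loss at most $34/L$. One of them is drawn, except with probability $\delta/8$. By Hoeffding's inequality, all final estimates are accurate to $1/L$, except with probability $\delta/8$. The output then has excess loss at most $36/L\le\epsilon/(HR)$.

The selection step uses $O(L^2\iota^2)$ episodes. Since $L<72HR/\epsilon$, the definition of $N$ gives the stated episode count. Each level has $O(SH^2A^{\min(H,L)})$ moves, which gives the running time. $\square$

### A.2 Supporting lemmas

The first lemma relates the levels to each other and to the original problem.

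**Lemma 1.**

(a) *Projection sends moves at $v$ to moves at the image of $v$, preserves rows, and commutes with $e\mapsto e[s']$. The difference $k_{2\ell}-k_\ell$ equals $\gamma^hf(z)/H$ if $|w'|=1$ and $h+1$ is a checkpoint of level $\ell$ but not of level $2\ell$. Otherwise it is zero.*

(b) *Under any substochastic kernel, lifting a level-$\ell$ table raises its least expected total from $v_0$ by at most $1/\ell$.*

(c) *We have $V(v_0)\le\mathcal L^*$. For a level-$L$ strategy $\pi$, the loss $\mathcal L(\pi)$ is at most $1/L$ plus the expected total of $k_L$ under $\pi$ and $P$.*

*Proof.* (a) A cut plan is a level-$\ell$ plan with the same first letter. It is allowed at the projected node, whose word is either empty or that cut plan.

If $h+1$ is a level-$\ell$ checkpoint, the cut plan has one letter. Moving and projecting then give the empty word in either order, and level $\ell$ charges no fee. Otherwise $h$ and $h+1$ have the same next checkpoint, so cutting commutes with deleting the first letter. In that case the cut plan has length one exactly when $w'$ does, so the fees agree.

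(b) Every level-$\ell$ plan is a level-$2\ell$ plan. Play the optimal level-$\ell$ strategy, whose nodes and moves are fixed by projection. It pays at most $H/\ell$ additional fees, each at most $1/H$.

(c) Take a deterministic optimal ACNO policy. Unobserved steps carry no information. So at each purchase or checkpoint, the policy's actions up to the next purchase or checkpoint are already determined. Using those words as plans gives a history-dependent level-$L$ strategy with no greater loss. History dependence does not help in a finite MDP, so $V(v_0)\le\mathcal L^*$.

For the second claim, the only additional fees are at the at most $H/L$ checkpoints strictly between $0$ and $H$. $\square$

**Lemma 2.**

(a) *If $\mu\approx_\beta P_z$ and $\nu\approx_\beta P_z$ on $\phi$, then $\mu\approx_{4\beta}\nu$ on $\phi$.*

(b) *For fixed $\phi$, $I$, $n\ge1$ and $x>0$, the relation $\hat P_z^I\approx_{x/(|I|n)}P_z$ fails with probability at most $4e^{-x/20}$.*

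(c) *Let $\underline G=(\mu\phi-\sqrt\beta\sigma_\mu-\beta d)_+$. If $\nu\approx_\beta\mu$, then $\underline G\le\nu\phi$. If $\nu\approx_{\beta'}\mu$ with $\beta'\ge\beta$, then for $0<\lambda\le1/d$,*
$$\max\{\nu\phi-\underline G,\ |\nu\phi-\mu\phi|\}\le\lambda\sigma_\nu^2+4\beta'/\lambda .$$

(d) *Let $K_z=(1-\theta)\nu$ for a law $\nu$ and $\theta\in[0,1]$. Let $D$ take values in $[0,d]$, and let $e$ be a move at $v$ with row $z$. Writing $\sigma^2_\nu(D)$ for the variance of $D(e[s'])$,*
$$(1-\theta)\sigma_\nu^2(D)\le K(D^2)(e)-D(v)^2+2d\,\big(D(v)-KD(e)\big)_+ .$$

*Proof.* (a) Use the triangle inequality and $\sigma_{P_z}\le\min(\sigma_\mu,\sigma_\nu)+\sqrt\beta d$.

(b) The claim is trivial unless $20<x<|I|n$. In that case $I$ contains $m\ge|I|n/2$ entries. Put $t=x/20>1$. Each of the following inequalities fails with probability at most $2e^{-t}$:
$$|\hat P^I_z\phi-P_z\phi|\le\sigma_{P_z}\sqrt{2t/m}+\frac{2dt}{3m},\qquad |\hat\sigma-\sigma_{P_z}|\le d\sqrt{\frac{2t}{m-1}} .$$
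Here $\hat\sigma^2$ is the unbiased sample variance. The first is Bernstein's inequality, and the second is [15, Theorem 10].

The empirical standard deviation differs from $\hat\sigma$ by at most $d/m$, hence from $\sigma_{P_z}$ by at most $3d\sqrt{t/m}$. Together these bounds give $\hat P_z^I\approx_{9t/m}P_z$. Finally, $9t/m\le x/(|I|n)$.

(c) The first claim follows from the definition and $\nu\phi\ge0$. For the second, $\sigma_\mu\le\sigma_\nu+\sqrt{\beta'}d$ shows that both quantities are at most $2\sqrt{\beta'}\sigma_\nu+3\beta'd$. Now use $2\sqrt{\beta'}\sigma_\nu\le\lambda\sigma_\nu^2+\beta'/\lambda$ and $d\le1/\lambda$.

(d) The left side is at most $K(D^2)(e)-(KD(e))^2$. Add and subtract $D(v)^2$, and factor the difference of squares. $\square$

The next lemma controls the dependence between the samples and the configurations that they cause.

**Lemma 3.** *With probability at least $1-\delta/4$, every chain satisfies $\sum_z\max_\omega X_z(\omega)=O(SA\iota^2)$, where the maximum is over its configurations.*

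*Proof.* Fix a chain and a level $\ell$. A *test* of row $z$ is specified by:

- a configuration of the chain with $n(z)\ge1$;
- a call of Est at level $\ell$;
- the time and word of a successor node;
- an interval $I$, which is either that call's interval or $(1/2,1]$.

The number of tests per row is at most some $\mathcal N_\ell$ with $\ln\mathcal N_\ell=O(\ell\iota)$. The intervals and the range bounds $d$ do not depend on the data. Plan consumes intervals from left to right, so a test's function $\phi$ depends only on entries with positions at most $\inf I$.

Let $\chi$ be the least $x$ for which $\hat P_z^I\approx_{x/(|I|n(z))}P_z$ on $\phi$. Condition on everything except the entries of row $z$ with positions above $\inf I$. By Lemma 2(b), the conditional expectation of $e^{\chi/40}$ is at most $5$.

Now select one test for each row that has any. Among the selected tests take one with the largest $\inf I$, and let $z$ be its row. No other selected test depends on the entries of row $z$ beyond that position. Indeed, their functions use positions no later than it, and their samples come from other rows. We can therefore integrate out this test and repeat, which gives $\mathbb E\prod_ze^{\chi_z/40}\le5^{SA}$.

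Let $\chi_{z,\ell}$ be the largest $\chi$ among the tests of row $z$, or zero if there is none. Summing over all selections,
$$\mathbb E\exp\Big(\sum_z\chi_{z,\ell}/40\Big)\le(5\mathcal N_\ell)^{SA}.$$
There are at most $(2SA+1)^{2SA\iota}$ chains and $O(\iota)$ levels. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ all chains and levels satisfy
$$\sum_z\chi_{z,\ell}=O\big(SA(\ell\iota+\iota^2)\big).$$
Every call's interval has length at most $1/2$, so $\max_\omega X_z(\omega)\le\sum_\ell\chi_{z,\ell}/\ell$. Summing over rows and levels proves the lemma. $\square$

Lemmas 4–6 concern one run of Plan in which every check passes. Write $\mathrm{opt}[c](v)$ for the least expected total of $c$ from $v$ under $Q$, at the current level. Lemma 4 adapts the argument of [9].

**Lemma 4.** *Suppose $c\ge0$ and $\mathrm{opt}[c]\le u$ at every node. Then Halve$(c,u)$ produces $W$ and $c'$ such that $0\le W\le u$ and, for every move $e$ at $v$,*
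$$0\le c'(e)\le c(e)+QW(e)-W(v). \tag{1}$$
*Moreover, $\mathrm{opt}[c']\le\mathrm{opt}[c]-W\le u/2$ at every node.*

*Proof.* By Lemma 2(c), $G_t\le QW_t$. Define $g_t(e)=c(e)+QW_t(e)-W_t(v)$. We have $g_0\ge0$. If $g_t\ge0$, then
$$W_{t+1}(v)\le\max\{W_t(v),\,c(e)+G_t(e)\}\le c(e)+QW_t(e)\le c(e)+QW_{t+1}(e).$$
So every $g_t$ is nonnegative, and telescoping gives $W_t\le\mathrm{opt}[c]\le u$. Since $G\le QW$, we get $c'\le g_T$, which is (1). Telescoping (1) gives $\mathrm{opt}[c']\le\mathrm{opt}[c]-W$. It remains to bound $\mathrm{opt}[c]-W$.

*A walk backwards through the iterations.* Start at any node $v^{\rm in}$ with a counter equal to $T$. At a nonterminal node $v$ with counter $t$, find the largest $t'\in\{0,\dots,t-1\}$ with $W_{t'+1}(v)<W_{t'}(v)+\eta$.

If there is none, *halt*. In that case $W_t(v)=\eta t$. Otherwise take the move $e$ that minimizes $c+G_{t'}$, set the counter to $t'$, and continue under $Q$. The update rule gives
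$$W_t(v)\ge\eta(t-t'-1)+c(e)+QW_{t'}(e)-\xi,\qquad \xi:=QW_{t'}(e)-G_{t'}(e).$$

Let $\Xi$ be the expected total of $\xi$ along the walk. On a halted walk, the multiples of $\eta$ above add up to at least $\eta(T-H)\ge u$. Hence
$$W(v^{\rm in})+\Xi\ge\mathbb E\sum c+u\Pr(\text{halt})\ge\mathrm{opt}[c](v^{\rm in}). \tag{2}$$
The second inequality holds because a halted walk can be continued optimally at expected cost at most $u$. In particular, $\mathbb E\sum c\le u+\Xi$.

*The error at one scale.* Fix $b\in\{1,2,4,\dots,T/2\}$. Put
$$d=b\eta,\qquad a(t)=b\lfloor t/b\rfloor,\qquad D_t=W_{a(t)}-W_{a(t)-b},$$
with $W_{-b}=0$. The table $G_t$ is the sum, over the binary digits $b$ of $t$, of the estimates of these tables $D_t$.

Apply Lemma 2(c) with $\lambda=1/(50\tau d)$ and $\beta=\ell\kappa(z)T\Gamma/(b\,n(z))$. At a move with new counter $t$, scale $b$ contributes to $\xi$ at most
$$\frac1{50\tau}\cdot\frac{(1-p(z))\,\sigma^2_{\bar P_z}(D_t)}{d}+\frac{400\tau\Gamma u}{\Lambda}\,p(z). \tag{3}$$
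When $p(z)=1$ the contribution is zero, so (3) holds then too.

We have $D_t(v)-QD_t(e)=g_{a(t)-b}(e)-g_{a(t)}(e)\le g_{a(t)-b}(e)$. Set $\Phi_t=D_t^2/d+2W_{a(t)-b}$, which lies in $[0,2u]$. Lemma 2(d) gives
$$(1-p(z))\,\sigma^2_{\bar P_z}(D_t)/d\le2c(e)+Q\Phi_t(e)-\Phi_t(v). \tag{4}$$

When the counter drops from $t$ to $t'$ at a node $v$,
$$\Phi_t(v)-\Phi_{t'}(v)\le3\eta\,(a(t)-a(t')).$$
Indeed, the left side vanishes if $a(t)=a(t')$, and otherwise it is at most $d+2\eta(a(t)-a(t'))$. These changes total at most $3\eta T=6u$. Telescoping along the walk, the expected total of the left side of (4) is at most
$$2(u+\Xi)+2u+6u=10u+2\Xi .$$

*Summing the scales.* The expected total of $p(z)$ is the probability of being killed, so it is at most $1$. Summing (3) over the $\tau$ scales gives
$$\Xi\le\frac{10u+2\Xi}{50}+\frac{400\tau^2\Gamma u}{\Lambda}\le0.4u+0.04\,\Xi .$$
Thus $\Xi\le u/2$, and (2) completes the proof. $\square$

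Number the calls of Halve $j=1,\dots,J$. Call $j$ has level $\ell_j$, input $c^j$, and final tables $W^j$ and $G^j$. Let $c^{\rm out}$ be the last output.

**Lemma 5.** *Every nonterminal node has a move with $c^{\rm out}(e)\le1/(HL)$, and for every $j$,*
$$\sum_{j'\ge j}W^{j'}(v_0)\le6/\ell_j. \tag{5}$$
*Outside $B^R\cup B^\Psi$, we also have*
$$\sum_{j}W^j(v_0)\le\mathcal L^*+9/L. \tag{6}$$

*Proof.* Let $Y\ge0$ be the sum of the tables $W^j$ computed so far. We maintain the invariant
$$0\le c(e)\le\underline k_\ell(e)+QY(e)-Y(v). \tag{7}$$
It holds initially, and lifting preserves it by Lemma 1(a). It implies $\mathrm{opt}[c]\le3$ at the start of each level. Lemma 4 then applies to each call of that level in turn, and (1) preserves (7). The level ends with $\mathrm{opt}[c]\le1/(HL)$ at every node. At level $L$ this is the first claim.

By Lemma 1(b), a level $\ell\ge2$ starts with $\mathrm{opt}[c](v_0)\le1/(HL)+2/\ell\le3/\ell$. The bound $3/\ell$ also holds for $\ell=1$. Each call lowers this nonnegative quantity by at least $W^j(v_0)$. So the calls of level $\ell$ contribute at most $3/\ell$ in total, and summing over levels gives (5).

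For (6), note that $L\ge6$. On $[0,3]$ the function $\psi$ has slope in $[1,2]$ and satisfies $x\le\psi(x)\le x+9/L$. For a relevant move $e$ at $v$ we have $V(v)=k_L(e)+PV(e)$. Therefore
$$\Psi(v)-k_L(e)\ge\psi(PV(e))=P\Psi(e)+\frac{\sigma^2_{P_z}(V)}L\ge P\Psi(e)+\frac{\sigma^2_{P_z}(\Psi)}{4L}.$$

We claim that the right side is at least $Q\Psi(e)$. This is clear if $p(z)=1$ or the successors are terminal, since then $Q\Psi(e)=0$. Otherwise $\Psi\ge1$ on the successors. Outside $B^\Psi$ this gives
$$Q\Psi(e)\le\bar P\Psi(e)-p(z)\le P\Psi(e)+\frac{\sigma^2_{P_z}(\Psi)}{4L}+\frac{4L\kappa_0}{n(z)}-p(z).$$
Since $p(z)\ge4L\kappa_0/n(z)$, the claim follows.

Outside $B^R$ we have $\underline k_L\le k_L$. Following $\pi^\circ$ under $Q$ and telescoping,
$$\mathrm{opt}[\underline k_L](v_0)\le\Psi(v_0)\le\mathcal L^*+9/L,$$
where the last step uses Lemma 1(c). Finally, (7) gives $Y(v_0)\le\mathrm{opt}[\underline k_L](v_0)$. $\square$

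The last lemma transfers these facts to the true dynamics. The factor $1/\ell_j$ in (5) offsets the factor $\ell_j$ in the width of Est.

**Lemma 6.** *Outside $B^R\cup B^\Psi$, the strategy $\pi$ returned by Plan satisfies*
$$\mathcal L(\pi)-\mathcal L^*\le\frac{16}L+6\,\mathbb E^{\pi,P}\min\Big\{1,\sum_hq(z_h)\Big\}.$$

*Proof.* View all tables at level $L$. By Lemma 1(a), their inequalities remain valid there. Let $K_z=(1-q(z))P_z$, and write $\langle\cdot\rangle$ for the expected total along $\pi$ from $v_0$ under $K$. The killing probability $F=\langle q\rangle$ is at most the expectation in the statement. Define
$$\lambda_j=\frac{\ell_j}{24JL},\qquad\zeta_j(e)=\lambda_j(1-q(z))\,\sigma^2_{P_z}(W^j)+\frac{q(z)}{4J},\qquad Z=\sum_j\langle\zeta_j\rangle .$$

*One-step errors.* We claim that
$$KW^j-G^j\le\zeta_j,\qquad QW^j-KW^j\le\zeta_j+3q. \tag{8}$$
Both are immediate if $q(z)=1$, because $G^j\ge0$ and $W^j\le3$. Otherwise apply Lemma 2(c) with $\nu=P_z$, $d\le6$ and $\beta'=\Gamma\ell_jx_z/n(z)$, as Definition 1 permits. Its additive term is
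$$4\beta'/\lambda_j=96\,\Gamma J\,q(z)/\Lambda\le q(z)/(4J).$$
The first inequality in (8) follows because $1-p\ge1-q$ and $\underline G\ge0$. The second follows from the identity $Q-K=(1-q)(\bar P-P)+(q-p)\bar P$.

*Remaining costs.* The output of call $j$ is at least $c^j+G^j-W^j$, and lifts add nonnegative fees. By (8) and telescoping, $\langle W^j-G^j\rangle\le W^j(v_0)+\langle\zeta_j\rangle$. By Lemma 5, $\langle c^{\rm out}\rangle\le1/L$. Summing from call $j$ onwards and using (5),
$$\langle c^j\rangle\le1/L+6/\ell_j+Z\le7/\ell_j+Z. \tag{9}$$
Summing from the first call, keeping the added fees, and using (6),
$$\langle\underline k_L\rangle\le\mathcal L^*+10/L+Z. \tag{10}$$

*Variances.* By (1) and (8), $W^j(v)-KW^j(e)\le c^j(e)+\zeta_j(e)+3q(z)$. Lemma 2(d) with $d=3$, telescoping and (9) give
$$\big\langle(1-q)\,\sigma_P^2(W^j)\big\rangle\le6\big(\langle c^j\rangle+\langle\zeta_j\rangle+3F\big)\le6\,(7/\ell_j+2Z+3F).$$
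Since $\ell_j\le L$, it follows that
$$\langle\zeta_j\rangle\le\frac1J\Big(\frac7{4L}+\frac Z2+F\Big).$$
Summing over $j$ yields $Z\le4/L+2F$.

*The true loss.* Outside $B^R$,
$$H(k_L-\underline k_L)\le\min\big\{1,2\sqrt{\kappa_0/n(z)}\big\}\le1/L+q(z).$$
With (10), this gives $\langle k_L\rangle\le\mathcal L^*+15/L+3F$. Removing the killing adds at most $3F$. Paying at the checkpoints adds at most $1/L$, by Lemma 1(c). $\square$

### A.3 Proof of Theorem 2

**Instances.** Scale so that $R=1$. Put
$$m=\lfloor(S-2)/2\rfloor,\quad A'=\lfloor A/2\rfloor,\quad\Delta=1200\epsilon/H\le\tfrac12,\quad\theta=1/H,\quad\theta'=\theta(1-\Delta).$$
There is a start state, an absorbing dead state, and a *live* state $(i,b)$ for each $i\in[m]$ and $b\in\{0,1\}$. Any spare state is unreachable. Every action takes the start state to a uniformly random live state.

Actions are pairs $(j,b')\in[A']\times\{0,1\}$. In state $(i,b)$, an action with $b'\ne b$, or a spare action, leads to the dead state. A *matching* action $(j,b)$ leads there with probability $\theta'$ if $j=j_i$, and with probability $\theta$ otherwise. If the agent survives, it moves to $(i,b'')$ with a fresh uniform bit $b''$. The hidden arms $j_i$ are independent and uniform in $[A']$.

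The reward is $1$ in live states and $1/2$ elsewhere. Every fee is $\epsilon/H$. These instances satisfy the assumptions of [1].

**A good policy identifies the arms.** Always observing and playing the best matching action shows that $V^*\ge U-\epsilon$, where
$$U=\frac H2+\frac12\sum_{t=0}^{H-2}(1-\theta')^t .$$
Fix a policy $\pi$ and an index $i$. Let $\mathbb E^0$ refer to running $\pi$, given index $i$, in the modified model where matching actions never cause death. Let $N_j(t)$ count the matching uses of arm $j$ in live states at times $1,\dots,t$. Define
$$\mu_i(j)=\frac{\sum_{t=0}^{H-2}\mathbb E^0N_j(t)}{\sum_{t=0}^{H-2}t}.$$
These numbers depend only on $\pi$, and $\sum_j\mu_i(j)\le1$.

Since $(1-\theta)/(1-\theta')\le1-\theta\Delta$, the true probability of being live at time $t+1$, given $i$, is at most
$$(1-\theta')^t\,\mathbb E^0(1-\theta\Delta)^{t-N_{j_i}(t)}\le(1-\theta')^t\Big(1-\frac{\theta\Delta}2\,\mathbb E^0\big[t-N_{j_i}(t)\big]\Big).$$
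Using $(1-\theta')^t\ge1/e$ and $\sum_{t\le H-2}t\ge3H^2/16$, we obtain
$$U-V^\pi\ge\frac{H\Delta}{60}\Big(1-\frac1m\sum_i\mu_i(j_i)\Big).$$
An $\epsilon$-optimal policy has $U-V^\pi\le2\epsilon$, and hence $\frac1m\sum_i\mu_i(j_i)\ge0.9$. The learner's output therefore satisfies
$$\frac1m\sum_i\mathbb E\,\mu_i(j_i)\ge0.81. \tag{11}$$

**Identification needs many live steps.** Let $T_i$ be the number of training steps taken from live states with index $i$. Set $n_0=\frac{20}m\sum_i\mathbb ET_i$, which we may assume is finite. By Markov's inequality, the average over $i$ of $\Pr(T_i>n_0)$ is at most $0.05$.

Fix $i$, and stop the learner just before $T_i$ would exceed $n_0$. Compare each value of $j_i$ with the null model in which all arms at $i$ have death probability $\theta$. By the chain rule, the $A'$ Kullback–Leibler divergences from the null transcript sum to at most $n_0\,\mathrm{kl}(\theta,\theta')\le4n_0\theta\Delta^2$. Pinsker's and Jensen's inequalities give
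$$\mathbb E\big[\mu_i(j_i)\mathbf 1\{T_i\le n_0\}\big]\le\frac1{A'}+\sqrt{\frac{2n_0\theta\Delta^2}{A'}} .$$
Since $A'\ge2$, (11) forces the square root to be at least $1/4$. Therefore
$$\sum_i\mathbb ET_i\ge\frac{mA'H}{640\Delta^2}=\Omega(SAH^3/\epsilon^2).$$

**Live steps must be paid for.** At most $M$ live steps start from a state that was revealed. At any other live step, the current bit is uniform and independent of everything the learner has seen, including rewards. Such a step causes death with probability at least $1/2$. Each episode has at most one death, so the expected number of these steps is at most $2\,\mathbb EN'$.

Hence $\sum_i\mathbb ET_i\le\mathbb E[M+2N']$. The claimed bound holds on average over the hidden arms, and so it holds for some instance. $\square$
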